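# Non-Hermitian tridiagonal random matrices and the asymptotic number of closed q-visiting walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged traces of the "q-roots of unity" matrices count the closed walks of $2qk$ steps on the line that cross every bond upwards a multiple of $q$ times. For fixed $q\ge2$ we prove a complete asymptotic expansion of this number, with an exact amplitude, on the line and on the half-line. The half-line case with $q=2$ proves a prediction of Bauer, Bernard and Luck and identifies its unknown constant. We also find, to leading order and uniformly in $q$, the logarithm of the fraction of such walks. The fixed-$q$ law for this logarithm holds precisely when $k\gg q^2\ln q$. For $q\to\infty$ and $k$ of order $q/\ln q$ there are infinitely many first order transitions, and between them we obtain an asymptotic equivalent of the number itself.

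## 1 Introduction

Feinberg and Zee [1] introduced two non-Hermitian chains with random hopping, the sign model and the clock model. Cicuta, Contedini and Molinari [2] placed both in one family. Its matrices $M$ have size $N$ and non-zero entries $M_{i+1,i}=1$, $M_{i,i+1}=x_i$, where the $x_i$ are independent and uniform on the $q$-th roots of unity. Throughout the paper $q\ge2$, $k\ge1$ and

$$n=qk,\qquad \lambda=\ln q,\qquad \ell=(2\pi^2n/\lambda)^{1/3}.$$

We study

$$c_k=\lim_{N\to\infty}\frac1N\langle \operatorname{tr}M^{2n}\rangle,\qquad d_k=\lim_{N\to\infty}\langle (M^{2n})_{11}\rangle .$$

The integer $c_k$ counts the *closed $q$-visiting walks*: walks of $2n$ steps from the origin to itself that cross each bond upwards a multiple of $q$ times. The integer $d_k$ counts those that stay on the half-line. The main result of [2] is

$$c_k=\sum S_{[n_1,\dots,n_t]},\qquad S_{[n_1,\dots,n_t]}=\frac{2k}{n_1}\prod_{i=1}^{t-1}\binom{qn_i+qn_{i+1}-1}{qn_{i+1}} .\tag{1.1}$$

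The sum runs over all compositions of $k$, and $S$ counts the walks of width $t$ whose $i$-th bond is crossed upwards $qn_i$ times. On the growth of $c_k$, [2] gives only an exponential upper bound.

Noh, Park, Kim and den Nijs [3] found a correction $\exp(-\text{const}\cdot n^{1/3})$ from numerical data and a Lifshitz argument. The closest work is that of Bauer, Bernard and Luck [4]. For $q=2$, by analogy with a solvable "random-mirror" model, they predicted

$$d_k\approx B^{(0)}(2\ln2)^{4/3}(\pi/k)^{5/6}\,16^k\exp\Big(-\tfrac32\big((2\pi\ln2)^2k\big)^{1/3}\Big).\tag{1.2}$$

Their method leaves $B^{(0)}$ undetermined. They fitted $B^{(0)}\approx1.760$, assuming corrections of order $k^{-2/3}$. Rigorous results of similar form are known in Hermitian settings, such as the Bernoulli–Anderson chain [5] and certain symmetric lamplighter walks [6, 7].

Our first result covers all values of $q$ and $k$ at once. For $0\le a\le b$ let

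$$J(a,b)=J(b,a)=\iint_{a<x<y<b}\frac{dx\,dy}{x+y}=a\ln a+b\ln b-(a+b)\ln\frac{a+b}2 ,\tag{1.3}$$

and put

$$W(h)=2\sum_{j=1}^hJ(j-1,j),\qquad \Psi(\kappa)=\min_{h=1,2,\dots}\Big(W(h)+\frac{\kappa}{2h}\Big).$$

**Theorem 1.** *As $n\to\infty$, with $q\ge 2$ and $k\ge1$ varying in any manner,*

$$\ln\frac{4^n}{c_k}\sim\frac32\lambda\ell+q\,\Psi\Big(\frac{k\lambda}{q}\Big).\tag{1.4}$$

*The second term is negligible compared with the first if and only if $k/(q^2\ln q)\to\infty$.*

At both ends of this range we can say much more. For $|w|\le1/2$ and $j\geq 1$ define

$$v_j=\cfrac{x_1}{2-\cfrac{x_2}{2-\cdots\cfrac{x_j}{2-w}}}\,,\qquad A_j(w)=\big\langle \mathbf 1_{x_1\ne1}\,q^{1/(1-v_j)}\big\rangle ,$$

and let $A_0(w)=q^{1/(1-w)}$.

**Theorem 2.** *Fix $q\ge2$. The limit $A=\lim_jA_j(0)$ and the series $B=\lambda^{-1}\sum_{j\ge0}A_j'(0)$ converge exponentially fast, and $A,B>0$. As $k\to\infty$ there are asymptotic expansions to all orders*

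$$c_k\sim 2qA^2\sqrt{\frac{2\pi\ell}{3\lambda}}\;4^nq^{-3\ell/2}\Big(1+\frac{\gamma_1}{\ell}+\frac{\gamma_2}{\ell^2}+\cdots\Big),\tag{1.5}$$

$$d_k\sim 2qAB\,\frac{\lambda}{n}\sqrt{\frac{2\pi\ell}{3\lambda}}\;4^nq^{-3\ell/2}\Big(1+\frac{\gamma_1}{\ell}+\frac{\gamma_2'}{\ell^2}+\cdots\Big),\tag{1.6}$$

*where $\gamma_1=\dfrac5{18\lambda}-\dfrac{\pi^2\lambda}{12}<0$.*

This proves (1.2), with $B^{(0)}=\sqrt{2/3}\,AB/\ln2$. It also shows that the first correction has order $k^{-1/3}$, not $k^{-2/3}$.

The function $\Psi$ is piecewise linear. The value $h+1$ does better than $h$ in its definition exactly when $\kappa>\kappa_h:=4h(h+1)J(h,h+1)$, and (1.3) gives $h<\kappa_h<h+1$. So $\Psi$ has a corner at every $\kappa_h$. Define

$$Q_h=\prod_{j=1}^{h-1}\binom{2qj+q-1}{qj}\binom{2qj+q-1}{qj+q},\qquad \sum_{D\ge0}p_h(D)z^D=\prod_{j=1}^{h-1}\big(1-\sqrt{h/j}\,z^{h-j}\big)^{-2}.$$

**Theorem 3.** *Let $q\to\infty$ and $k\lambda/q\to\kappa_*\in[0,\infty)$, where $\kappa_*$ is none of the $\kappa_j$. Let $h\ge1$ be the least integer with $\kappa_*<\kappa_h$, and let $m=\lceil k/h\rceil$. Then*

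$$c_k\sim 2k\,Q_h\,p_h(hm-k)\,4^{q(k-h^2)}(4\pi qh)^{(h-m)/2}.\tag{1.7}$$

*A fraction tending to one of the walks has $\max_i n_i=h$ and width exactly $m+h-1$.*

Sect. 2 locates the eigenvalues of largest modulus. Sect. 3 proves Theorem 2, and Sect. 4 proves Theorems 1 and 3.

Several ingredients are borrowed. The dominance of long uniform regions is Lifshitz's idea, applied to these walks by Derrida, as reported in [4]. Its refinements by periodic amplitudes and boundary parameters appear in the physics literature [8, 9]. The coordinate (2.1) and, for $q=2$, the recursion (3.8) are in [4]. What has to be added is control of the complex spectrum, a proof that the complex average $A$ does not vanish, and the analysis for growing $q$.

## 2 The q-roots of unity model near the corners

In Sects. 2 and 3, $q$ is fixed and all constants may depend on it. A *word* is a finite sequence of $q$-th roots of unity. A *run* is a maximal string of equal consecutive letters.

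We recall two observations from [2]. First, multiplying every $x_i$ by $e^{2\pi i/q}$ gives a matrix diagonally similar to $e^{i\pi/q}M$. Second, for a unit vector $u$,

$$u^*Mu=\sum_i2\sqrt{x_i}\,\operatorname{Re}\big(\sqrt{x_i}\,\bar u_iu_{i+1}\big)$$

lies in the polygon with corners $2e^{i\pi j/q}$. Hence the eigenvalues lie in the polygon, and $G(E)=[(E-M)^{-1}]_{11}$ is bounded by the inverse distance from $E$ to the polygon.

Near the corner $2$ we write $E=2\cos\phi$, with $\phi$ complex. For a letter $\omega$ let $f_\omega(v)=\omega/(E-v)$, acting on the Riemann sphere. For a word $\xi$ let $f_\xi=f_{\xi_1}\circ f_{\xi_2}\circ\cdots$. By the three-term recurrence for determinants, $E$ is an eigenvalue exactly when $f_x(0)=E$, where $x=(x_1,\dots,x_{N-1})$. Otherwise $G(E)=1/(E-f_x(0))$.

Put $\delta=q^{-2}$ and

$$K=\{|v|<2,\ \operatorname{Re}v<1-\delta\},\qquad K'=\{|v|\le\tfrac43,\ \operatorname{Re}v\le1-2\delta\}.$$

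For small $\phi$ and $v\in K$, the function

$$Y_\phi(v)=\frac1\phi\arctan\frac{\sin\phi}{\cos\phi-v}=\frac1{1-v}+O(\phi^2)\tag{2.1}$$

is holomorphic, even in $\phi$, Lipschitz in $v$, and bounded by a constant $C_0$. Its real part is bounded below by a positive constant. In this coordinate $f_1$ is a unit shift, so that

$$E-f_1^m(v)=\cos\phi+\sin\phi\,\cot\big((m+Y_\phi(v))\phi\big).\tag{2.2}$$

We choose a large constant $C_1>2C_0$ and then a small constant $\phi_0$. An integer $m\ge0$ is *resonant* at $\phi$ if $|m-\pi r/\phi|<C_1$ for some integer $r\ne0$. Nothing is resonant at $\phi=0$, and $m=0$ is never resonant for $|\phi|\le\phi_0$.

**Proposition 1.** *Let $|\phi|\le\phi_0$ and $v\in K$, and let $m$ be non-resonant. Then $\operatorname{Re}(E-f_1^m(v))\ge1-\delta$, and $f_\omega\circ f_1^m(v)\in K'$ for every letter $\omega\ne1$. Consequently, if no run of ones in $x$ has resonant length, then $E$ is not an eigenvalue and $|G(E)|\le4/3$.*

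Proof: For complex $z$ we have $|\cot z-1/z|\le C+C/\operatorname{dist}(z,\pi\mathbb Z\setminus\{0\})$. In (2.2) this distance is at least $(C_1-C_0)|\phi|$. Therefore

$$E-f_1^m(v)=1+\frac1{m+Y_\phi(v)}+O\Big(\phi_0+\frac1{C_1}\Big),$$

which gives the first claim. The reciprocal then lies in the disc with diameter $[0,1/(1-\delta)]$. After multiplication by $\omega\ne1$, its real part is at most $\cos^2(\pi/q)/(1-\delta)\le1-2\delta$, because $0\le\cos(\pi/q)\le1-2\delta$. The last claim follows by iteration from $0\in K$. •

Call a word *admissible* if it is empty or its first letter is not $1$. Let $R\ge R_0$, with $R_0$ a large constant. No $m\le R$ is resonant when $|\phi|\le2/R$. So for admissible $\xi$ with runs of length at most $R$, the function

$$a_\xi(\phi,w)=Y_\phi(f_\xi(w)),\qquad |\phi|\le2/R,\quad |w|\le1/2,\tag{2.3}$$

is holomorphic, even in $\phi$ and bounded by $C_0$. It is the complex length that $\xi$ adds to an adjacent run of ones.

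For two such words put $s(y)=a_\xi(\pi/y,0)+a_\eta(\pi/y,0)$. This function is bounded by $2C_0$ for $|y|\ge2R$, so $s'=O(1/R)$ for $|y|\ge3R$. By contraction, for every complex $L$ with $|L|\ge4R$ the equation

$$y=L+s(y)\tag{2.4}$$

has a unique solution with $|y-L|<C_1$, and this solution is holomorphic in $L$. We write

$$E(y)=2\cos(\pi/y),\qquad H(y)=E(y)^{2n}.$$

**Proposition 2.** *Let $L$ be large.*

*(i) If all runs of $x$ have length at most $L$, then $N^{-1}|\operatorname{tr}M^{2n}|$ and $|(M^{2n})_{11}|$ are at most $C\,4^n\exp\big(-\pi^2nL^{-2}(1-C/L)\big)$.*

*(ii) Let $R_0\le R\le L/5$. Let $x$ consist of the reversal of $\xi$, then $L$ ones, then $\eta$, where $\xi,\eta$ are admissible with runs of length at most $R$. With $y$ from (2.4) and $\Delta=4^ne^{-3\pi^2n/(2L^2)}$,*

$$\operatorname{tr}M^{2n}=2H(y)+O(N\Delta),\qquad (M^{2n})_{11}=2H(y)\,\frac{E'(y)\,\partial_wa_\xi(\pi/y,0)}{1-s'(y)}+O(\Delta).\tag{2.5}$$

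Proof: Consider the region $|E|\ge2e^{-\pi^2/L^2}$. Outside fixed neighbourhoods of the corners it stays at a positive distance from the polygon. By rotation it suffices to examine $|\phi|\le\phi_0$.

If $m$ is resonant, then $\phi=\pi r/(m+O(1))$, and so

$$\ln\frac2{|E|}=\frac{\pi^2r^2}{2m^2}\big(1+O(|r|/m)\big).\tag{2.6}$$

Since $|r|/m=O(\phi_0)$, we may assume that the error term is at most $1/2$ in modulus. Let $m\le L$. If $|r|/m\ge2/L$, then (2.6) is at least $\pi^2/L^2$. Otherwise $r=\pm1$ and $m>L/2$, and (2.6) exceeds $\frac{\pi^2}{2L^2}(1-C/L)$.

By Proposition 1, there are no eigenvalues and $G$ is bounded on and outside the circle $\ln(2/|E|)=\frac{\pi^2}{2L^2}(1-C/L)$. Summing over eigenvalues, and using $(M^{2n})_{11}=\frac1{2\pi i}\oint E^{2n}G\,dE$, we obtain (i).

For (ii) take the circle $\ln(2/|E|)=3\pi^2/(4L^2)$. On or outside it, only the long run can be resonant, and only with $r=\pm1$. This happens near the corners $\pm2$ and, by (2.6), strictly outside the circle. Thus $G$ is bounded on the circle, and the eigenvalues outside it have the form $\pm E(y)$ with $|y-L|<C_1$.

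Let $M_w$ be $M$ with $w$ added to the entry $(1,1)$. Eliminating the blocks before and after the $L+1$ sites of the run gives

$$\det(E-M_w)=D_\xi D_\eta\,\frac{\sin\phi\,\sin((L+a+b)\phi)}{\sin(a\phi)\sin(b\phi)},\qquad a=a_\xi(\phi,w),\quad b=a_\eta(\phi,0).$$

The determinants $D_\xi,D_\eta$ of these blocks do not vanish, by Proposition 1. For $\phi=\pi/y$ with $|y-L|<C_1$, the zeros are therefore the solutions of $y=L+a+b$. At $w=0$ there is exactly one, and it is simple.

Since $\det(E-M_w)=\det(E-M)(1-wG(E))$, the residue of $G$ at this eigenvalue is the derivative of the eigenvalue with respect to $w$. That derivative is $E'\,\partial_wa_\xi/(1-s')$. The function $G$ is odd, so $-E(y)$ contributes equally. This proves (2.5). •

**Proposition 3.** *There is $\theta\in(0,1)$, independent of $R$, with the following property. Let $\xi,\xi'$ be admissible, with runs of length at most $R$, and suppose they share a prefix containing $\nu$ letters different from $1$. Then $|a_\xi(\phi,w)-a_{\xi'}(\phi,w')|\le C\theta^\nu$ on the domain (2.3).*

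Proof: The maps $f_\xi$ and $f_{\xi'}$ are compositions of blocks $f_\omega\circ f_1^m$ with $\omega\neq1$, and their first $\nu-1$ blocks coincide. Each block maps $K$ holomorphically into the compact set $K'\subset K$. By the Schwarz–Pick lemma it contracts the hyperbolic metric of $K$ by a factor $\theta<1$ that depends only on $K$ and $K'$. On $K'$ this metric is bounded and comparable to the Euclidean one. •

Over $j$ random letters, the average of $\theta^\nu$ is $\tau^j$, where $\tau=(1+(q-1)\theta)/q\in(1/q,1)$. Define

$$A_j(\phi,w)=q^{-j}\sum_{\xi\ \text{admissible},\ |\xi|=j}q^{a_\xi(\phi,w)},\qquad B_R(\phi)=\frac1\lambda\sum_{j=0}^R\partial_wA_j(\phi,0).$$

Then $A_j(0,w)$ is the function $A_j(w)$ of the Introduction. A word of length $j$ has no run longer than $j$, so Proposition 3 gives

$$|A_{j+1}(\phi,w)-A_j(\phi,0)|\le C\tau^j\qquad\text{for }|\phi|\le2/\max(j+1,R_0),\quad|w|\le1/2 .$$

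By Cauchy's estimates, the coefficients of $\phi^{2m}$ in $A_{j+1}(\phi,0)-A_j(\phi,0)$ and in $\partial_wA_{j+1}(\phi,0)$ are $O((j+1)^{2m}\tau^j)$. The corresponding bound holds for the Taylor remainders on the disc of half the radius. Summing over $j$ shows that $A$ and $B$ converge exponentially fast. It also gives numbers $\alpha_m,\beta_m$, with $\alpha_0=A$ and $\beta_0=B$, such that for each fixed $p$ and $|\phi|\le1/R$,

$$\Big|A_R(\phi,0)-\sum_{m<p}\alpha_m\phi^{2m}\Big|+\Big|B_R(\phi)-\sum_{m<p}\beta_m\phi^{2m}\Big|\le C_p\big(|\phi|^{2p}+\tau^{R/2}\big).\tag{2.7}$$

## 3 The moments and the returns to the origin for fixed q

Put $Z=4^nq^{-3\ell/2}$. We call a quantity *negligible* if it is $O(Ze^{-c\ell})$ for some $c>0$, and we write $\simeq$ for equality up to such a quantity. Note that

$$q^{-L}e^{-\pi^2n/L^2}=q^{-\ell F(L/\ell)},\qquad F(\sigma)=\sigma+\frac1{2\sigma^2}.$$

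On $\sigma>0$ the unique minimum is $F(1)=3/2$, while $F(1/2)$ and $F(2)$ exceed $2$.

**Proposition 4.** *With $R=\lfloor\ell/10\rfloor$,*

$$c_k\simeq\frac{2q}\lambda\int_{\ell/2}^{2\ell}A_R(\pi/y,0)^2\,q^{-y}H'(y)\,dy,\tag{3.1}$$

$$d_k\simeq2q\int_{\ell/2}^{2\ell}A_R(\pi/y,0)\,B_R(\pi/y)\,q^{-y}H(y)E'(y)\,dy .\tag{3.2}$$

Proof: Take $N=\lfloor\tau^{-R/3}\rfloor$. Then $N$ grows exponentially with $\ell$, while $N\le q^{\ell/30}$ and $N^2q^{-R}\le N^2\tau^R\le\tau^{R/3}$. A walk of width $t\le k$ has $N-t$ translates inside the chain. Hence

$$(N-k)c_k\le\langle\operatorname{tr}M^{2n}\rangle\le Nc_k,\qquad d_k=\langle(M^{2n})_{11}\rangle .$$

The right side of (3.1) is $O(\ell Z)$, so it suffices to work at this finite $N$.

*Only one long run matters.* Let $L$ be the length of the longest run. Proposition 2(i) and a union bound give the following estimates.

- Words with $L<\ell/2$ contribute $O(4^nq^{-2\ell})$.
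- Words with $L>2\ell$ contribute $O(N4^nq^{-2\ell})$.
- Words with $\ell/2\le L\le2\ell$ and a second run longer than $R$ contribute $O(\ell N^2q^{-R}Z)$.

All three amounts are negligible. In the remaining words we may take the long run to consist of ones, at the price of a factor $q$, because the rotation of Sect. 2 preserves the diagonal of $M^{2n}$. Now Proposition 2(ii) applies. Its errors total $O(\ell N4^nq^{-1.7\ell})$, since $\sigma+3/(4\sigma^2)>1.7$. This is negligible too.

*Only nearby letters matter.* In the main terms of (2.5), cut each of $\xi,\eta$ that is longer than $R$ to its first $R$ letters. Let $\nu$ count the retained letters different from $1$ in the word being cut. By Proposition 3, the cut changes $s$, $s'$ and $y$ by $O(\theta^\nu)$. Since $H'/H=O(1)$ near $L$, it changes each main term by $O(\theta^\nu4^ne^{-\pi^2n/L^2})$. Proposition 3 also gives $\partial_wa_\xi=O(\theta^\nu)$ when $|\xi|>R$, so these terms of $(M^{2n})_{11}$ can be discarded with the same error. The total error is $O(\ell N\tau^RZ)$.

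The restriction on the runs of the uncut words can now be lifted, at a cost $O(\ell N^2q^{-R}Z)$. In the trace, $N-O(\ell)$ positions of the run have at least $R$ letters on both sides. We obtain

$$c_k\simeq2q\sum_{|\xi|=|\eta|=R}q^{-2R}\sum_Lq^{-L}H(y),\tag{3.3}$$

$$d_k\simeq2q\sum_{|\xi|\le R,\ |\eta|=R}q^{-|\xi|-R}\sum_Lq^{-L}H(y)\frac{E'(y)\,\partial_wa_\xi(\pi/y,0)}{1-s'(y)} .\tag{3.4}$$

Here the words are admissible, $\ell/2\le L\le2\ell$, and $y$ solves (2.4).

*The sum over $L$ is an integral.* Fix $\xi,\eta$ and let $g(L)$ be either inner summand. Enclose the range of summation in a rectangle with vertical sides at the adjacent half-integers and horizontal sides $\operatorname{Im}L=\pm\varepsilon\ell$. On this rectangle $g$ is holomorphic, and

$$|g(L)|\le C\,4^nq^{-\ell\operatorname{Re}F(L/\ell)},\qquad \operatorname{Re}F(\sigma+i\sigma')\ge F(\sigma)-C\sigma'^2 .$$

Apply the residue theorem to $g(L)\cot\pi L$. The sum differs from the integral along the real segment by $O\big(\oint|g(L)|e^{-2\pi|\operatorname{Im}L|}|dL|\big)$. For small fixed $\varepsilon$ this is negligible, uniformly in the words.

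Substitute $L=y-s(y)$ and move the path to $[\ell/2,2\ell]$. The end pieces have length $O(1)$ and are negligible. After an integration by parts, the inner sum in (3.3) becomes

$$\int q^{-y+s(y)}(1-s'(y))H\,dy\simeq\frac1\lambda\int q^{-y+s(y)}H'\,dy .$$

The inner sum in (3.4) becomes $\int q^{-y+s(y)}HE'\,\partial_wa_\xi\,dy$. Finally, $q^s=q^{a_\xi}q^{a_\eta}$ and $q^{a_\xi}\partial_wa_\xi=\lambda^{-1}\partial_wq^{a_\xi}$, so the sums over $\xi$ and $\eta$ factorize. This gives (3.1) and (3.2). •

**The amplitude is positive.** For $q\ge3$ the number $A$ is an average of complex numbers, so it could a priori vanish. We need two elementary estimates. From (1.3), for $a<b$,

$$\frac{(b-a)^2}{4b}\le J(a,b)\le(b-a)^2\min\Big(\frac1{4a},\frac1b\Big).\tag{3.5}$$

In particular,

$$\tfrac14\le J(a,b)/(\sqrt a-\sqrt b)^2\le4,\quad\text{and this ratio tends to $1$ as } a/b\to1 .\tag{3.6}$$

Stirling's formula gives, for $m,m'\ge1$ and with absolute constants,

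$$P(m,m'):=\binom{m+m'-1}{m'}2^{-m-m'}\asymp\sqrt{\frac m{m'}}\;\frac{e^{-J(m,m')}}{\sqrt{m+m'}} .\tag{3.7}$$

**Proposition 5.** *$A>0$.*

Proof: Take $\phi=w=0$. By Proposition 3, $v=\lim v_j$ exists almost surely, and $|v|\le1$. We have $v=x_1/(2-v')$, where $v'$ is a copy of $v$ independent of $x_1$. Hence $\mu_m=\langle v^m\rangle$ vanishes unless $q$ divides $m$, and for positive multiples $m$ of $q$,

$$\mu_m=\sum_{m'\ge0}P(m,m')\mu_{m'} .\tag{3.8}$$

The same relation links the moments of $v_{j+1}$ and $v_j$, so every $\mu_m$ is non-negative. We have $\mu_q\ge2^{-q}$, and (3.6), (3.7) give $P(qi^2,q(i-1)^2)\ge c/i$. Therefore $\mu_{qi^2}\ge c^i/i!$. In particular, $\mu_m$ does not decay exponentially.

Let $Y=1/(1-v)$. On the event $x_1\ne1$ we have $|Y|\le C_0$, and each initial letter $1$ adds one to $Y$. So for $|z|<\lambda$,

$$\langle e^{zY}\rangle=\frac{\Phi(z)}{1-e^z/q},\qquad \Phi(z)=\langle\mathbf 1_{x_1\ne1}e^{zY}\rangle .\tag{3.9}$$

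The function $\Phi$ is entire of exponential type, and $\Phi(\lambda)=A$. Expand $(1-rv)^{-j-1}$ and let $r\uparrow1$. Dominated convergence applies because $|1-v|\le2|1-rv|$, and we get

$$\langle Y^{j+1}\rangle=\sum_m\binom{m+j}j\mu_m\ge0 .\tag{3.10}$$

Thus (3.9) has non-negative Taylor coefficients. Letting $z\uparrow\lambda$ shows that $A\ge0$.

Suppose $A=0$. Then (3.9) has no singularity on the positive axis, so it is entire by Pringsheim's theorem. Its denominator is bounded below outside unit discs around its zeros, so by the maximum principle it has exponential type. Hence $\langle Y^{j+1}\rangle\le C^j$ for $j\ge1$, and (3.10) gives $\mu_m\le(Cj/m)^j$. The choice $j=\lfloor m/(eC)\rfloor$ shows that $\mu_m$ decays exponentially, a contradiction. •

**Proof of Theorem 2.** Put $y=\ell\sigma$ in (3.1) and (3.2), and recall that $n=\lambda\ell^3/(2\pi^2)$. Then

$$q^{-y}H(y)=4^nq^{-\ell F(\sigma)}\exp\Big(-\frac{\pi^2\lambda}{12\,\ell\sigma^4}+O(\ell^{-3})\Big),$$

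and both $H'/(\lambda H)$ and $nE'/\lambda$ equal $\sigma^{-3}(1+O(\ell^{-2}))$. These correction factors have complete expansions in $1/\ell$, with coefficients smooth on $[1/2,2]$. By (2.7), so do $A_R=A+O(\ell^{-2})$ and $B_R=B+O(\ell^{-2})$. Laplace's method therefore gives expansions to all orders.

At $\sigma=1$ we have $F''=3$, $F'''=-12$ and $F''''=60$, so

$$\int_{1/2}^2\sigma^{-3}q^{-\ell F(\sigma)}d\sigma=\sqrt{\frac{2\pi}{3\lambda\ell}}\;q^{-3\ell/2}\Big(1+\frac5{18\lambda\ell}+O(\ell^{-2})\Big).$$

This yields the leading terms and $\gamma_1$. Since $A>0$, it also shows that $nd_k/c_k\to\lambda B/A$. Every closed walk is a cyclic shift of one that starts at its lowest site, so $c_k\le2nd_k$. Hence $B>0$. •

## 4 The moments and the returns to the origin for large q

Constants are now independent of $q$ and $k$. For a composition $[n_1,\dots,n_t]$ of $k$, set $n_0=n_{t+1}=0$ and

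$$\mathcal J=\sum_{i=0}^tJ(n_i,n_{i+1}),\qquad \mathcal E=q\mathcal J+\sum_{i=1}^tV(n_i),\qquad V(a)=\tfrac12\ln\big(q\min(a,q)\big).$$

The first term of $\mathcal E$ is a cost of Donsker–Varadhan type for the profile. The second is the price of the constraint, which lies between $\lambda/2$ and $\lambda$ per bond. Let $\mathcal E_*$ be the minimum of $\mathcal E$ over all compositions of $k$.

**Proposition 6.** *For each $\varepsilon\in(0,1)$, all $q\ge q_0(\varepsilon)$, all $k$ and all $U\ge0$,*

$$\sum_{\mathcal E\ge U}S\le n^C4^ne^{-(1-\varepsilon)U},\qquad c_k\ge n^{-C}4^ne^{-(1+\varepsilon)\mathcal E_*}.$$

Proof: By (1.1),

$$4^{-n}S=\frac{2k}{n_1}\,2^{-qn_1-qn_t}\prod_{i<t}P(qn_i,qn_{i+1}).$$

Insert (3.7). The factors $\sqrt{m/m'}$ telescope, $J$ is homogeneous of degree one, and $J(0,a)=a\ln2$. Also $\ln(1+b/a)\le C(1+J(a,b))$ for $a\ge1$, by (3.6). Hence

$$\ln(4^{-n}S)=-q\mathcal J-\tfrac12\sum_{i=1}^t\ln(qn_i)+O(t+\mathcal J+\ln n).$$

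Since $t+\mathcal J=O(\mathcal E/\lambda)$, this can be written as

$$4^{-n}S=n^{O(1)}\,e^{-(1+O(1/\lambda))\mathcal E}\prod_{i=1}^t\rho(n_i)^{-1},\qquad \rho(a)=\max\big(1,\sqrt{a/q}\,\big).\tag{4.1}$$

For the upper bound, note that the integers $b\ge1$ with $\sqrt{qb}$ in a given unit interval have total weight $\sum\rho(b)^{-1}\le4$. By (3.6),

$$\sum_{b\geq1}\rho(b)^{-1}e^{-\varepsilon qJ(a,b)/2}\le C_\varepsilon\qquad\text{for all }a\ge0 .$$

Summing over one part at a time, we find for large $q$

$$\sum e^{-\varepsilon\mathcal E/2}\prod_i\rho(n_i)^{-1}\le\sum_{t\ge1}(C_\varepsilon q^{-\varepsilon/4})^t\le1 .$$

With (4.1), this gives the first inequality.

For the lower bound, let $[\bar n_1,\dots,\bar n_t]$ attain $\mathcal E_*$. Consider the integer sequences with $|n_i-\bar n_i|\le\sqrt{\bar n_i/q}$ for all $i$. There are at least $\prod\rho(\bar n_i)$ of them. A convolution of symmetric unimodal laws is symmetric and unimodal, so a fraction at least $1/(2k+1)$ of them have sum $k$.

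These sequences satisfy $1/2\le n_i/\bar n_i\le2$ and $|\sqrt{qn_i}-\sqrt{q\bar n_i}|\le1$. The function $\sqrt{J(u^2,w^2)}$ is Lipschitz for $u,w\ge0$, by (3.6) and because

$$\partial_wJ(u^2,w^2)=2w\ln\frac{2w^2}{u^2+w^2}=O(|u-w|).$$

So each $\sqrt{qJ(n_i,n_{i+1})}$ changes by $O(1)$, and $\mathcal E\le(1+\varepsilon/2)\mathcal E_*+C_\varepsilon t$. Summing (4.1) over these compositions and using $t\le2\mathcal E_*/\lambda$ gives the second inequality. •

Write $\Lambda=\lambda\ell$, $\kappa=k\lambda/q$ and $T=\frac32\Lambda+q\Psi(\kappa)$.

**Proposition 7.** *As $q\to\infty$, $\mathcal E_*\sim T$ uniformly in $k$.*

Proof: By (3.5), $W(h)=\frac12\ln h+O(1)$ and $\Psi(\kappa)=\frac12\ln(1+\kappa)+O(1)$. Also $\Psi\ge\ln4$. Put $X=k/q^2$, so that $\kappa=q\lambda X$ and $\Lambda\asymp q\lambda^{2/3}X^{1/3}$. Passing to subsequences, we may assume one of two cases.

(a) $X$ is bounded. Then $\Lambda=o(q\Psi(\kappa))$, because $\Lambda=o(q)$ when $\kappa\le\sqrt q$, and $\Psi(\kappa)\ge c\lambda$ otherwise.

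(b) $X\to\infty$. Then $q=o(\Lambda)$ and $q\Psi(\kappa)=\frac12q\lambda+o(\Lambda)$.

*Lower bound.* The integral (1.3) shows that

$$J(a,c)>J(a,b)+J(b,c)\qquad\text{for }a<b<c.\tag{4.2}$$

So a composition with largest part $h$ has $\mathcal J\ge W(h)$. It also has $t\ge k/h$. Therefore

$$\mathcal E\ge q\Big(\mathcal J+\frac\kappa{2h}\Big)\ge q\Big(W(h)+\frac\kappa{2h}\Big)\ge q\Psi(\kappa),\tag{4.3}$$

which settles case (a).

In case (b) it is enough to consider compositions with $\mathcal E\le T$. They have $t=O(qX^{1/3})$ and $\mathcal J=O(\lambda X^{1/3})$. With $h_0=\lceil qX^{1/3}\rceil$ we get $th_0=o(k)$ and $\mathcal J=o(h_0)$. In particular, the largest part exceeds $h_0$.

Split every step of the profile at the level $h_0$, using (4.2). The portions below $h_0$ contribute at least $W(q)=\lambda/2+O(1)$ to $\mathcal J$. For the portions above, put $u_i=(\sqrt{n_i}-\sqrt{h_0})_+$. By (3.6), $(u_{i+1}-u_i)^2\le4\mathcal J=o(h_0)$. The ratios of consecutive values of $\max(n_i,h_0)$ thus tend to one, and these portions contribute $(1+o(1))\sum(u_{i+1}-u_i)^2$.

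We have $\|u\|_2\ge\sqrt k-\sqrt{th_0}\sim\sqrt k$. If $u$ has $t'$ non-zero entries, the lowest Dirichlet eigenvalue of a path gives

$$\sum(u_{i+1}-u_i)^2\ge4\sin^2\!\Big(\frac\pi{2t'+2}\Big)\|u\|_2^2 .$$

Since $\mathcal J=o(k)$, this forces $t'\to\infty$. Each of these $t'$ parts has $V=\lambda$. Hence

$$\mathcal E\ge\frac{q\lambda}2-O(q)+(1-o(1))\frac{\pi^2n}{t'^2}+\lambda t'\ge\frac{q\lambda}2+\Big(\frac32-o(1)\Big)\Lambda\sim T .$$

*Upper bound for bounded $\kappa$.* A minimizer $h$ in $\Psi(\kappa)$ is then bounded. Either $h=1$ or $k\ge q/\lambda$, so $k\ge h^2$ for large $q$. Start from the pyramid $[1,2,\dots,h,\dots,2,1]$, whose sum is $h^2$. Repeat the part $h$, and repeat at most one smaller part once, to reach the sum $k$. Then $\mathcal J=W(h)$ and $t=k/h+O(1)$, so $\mathcal E=q\Psi(\kappa)+O(k+\lambda)\sim T$.

*Upper bound for $\kappa\to\infty$.* Let $p=\lceil\ell+q/\lambda\rceil$ and $g_i=(2k/p)\sin^2(\pi i/p)$ for $0\le i\le p$. Then $\sum g_i=k$. Round up the $g_i$ with the largest fractional parts and round down the others, so that the sum is preserved. The rounding errors lie in an interval of length one. The resulting sequence $n_i$ is therefore unimodal, and it becomes a composition once the zeros at its ends are removed.

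Its largest part is at most $2\kappa+1$, so its steps of size at most one contribute at most $\Psi(\kappa)+O(1)$ to $\mathcal J$. Also $\sum V(n_i)\le\lambda p=\Lambda+O(q)$. The numbers $b_i=(\sqrt{g_{i+1}}-\sqrt{g_i})^2$ satisfy

$$b_i\le\frac{2\pi^2k}{p^3},\qquad\sum b_i=4k\sin^2\frac\pi{2p}\le\frac{\pi^2k}{p^2}\le\frac\Lambda{2q}.$$

If $|n_{i+1}-n_i|\ge2$, then $|n_{i+1}-n_i|\le2|g_{i+1}-g_i|$, and (3.5) gives $J(n_i,n_{i+1})\le Cb_i$. Thus $\mathcal E\le q\Psi(\kappa)+O(q+\Lambda)$, which settles case (a).

In case (b), $p\sim\ell$ and $p^2/k\to0$. Fix $\varepsilon>0$. For $\varepsilon p\le i\le(1-\varepsilon)p$ we have $n_i/n_{i+1}\to1$ and $\sqrt{n_i}-\sqrt{g_i}=O_\varepsilon(\sqrt{p/k})$. By (3.6), these steps contribute at most $(1+o(1))\Lambda/(2q)$ to $\mathcal J$. The remaining steps of size at least two contribute $O(\varepsilon\Lambda/q)$. So

$$\mathcal E\le q\Psi(\kappa)+\big(\tfrac32+O(\varepsilon)+o(1)\big)\Lambda ,$$

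and we let $\varepsilon\to0$. •

**Proof of Theorem 1.** By passing to subsequences we may assume that $q$ is fixed or tends to infinity. For fixed $q$ we have $q\Psi(\kappa)=O(\ln k)$, and Theorem 2 applies. For $q\to\infty$, (1.4) follows from Propositions 6 and 7, because $\ln n=o(T)$. By (a) and (b), $q\Psi(\kappa)=o(\Lambda)$ holds exactly when $X/\lambda\to\infty$. •

**Proof of Theorem 3.** Call a *staircase* any composition obtained from $[1,2,\dots,h,\dots,2,1]$ by repeating parts. Any other composition has a largest part different from $h$, or has a step of size at least two, or crosses some level more than twice. The minimizer $h$ in $\Psi(\kappa_*)$ is unique. So in each of these cases (4.2) and (4.3) give $\mathcal E\ge q(\Psi(\kappa_*)+c)$ for large $q$, with $c>0$ depending only on $\kappa_*$. By Propositions 6 and 7, these compositions contribute $o(c_k)$.

Consider the staircases with $r_j$ extra copies of the part $j$, where $\sum_jjr_j=k-h^2$. There are $\prod_{j<h}(r_j+1)$ of them. By (1.1), each has

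$$S=2kQ_h\prod_j\binom{2qj-1}{qj}^{r_j}=(1+o(1))\,2kQ_h\,4^{q(k-h^2)}\prod_j(4\pi qj)^{-r_j/2}.$$

The error is uniform, because $r=\sum_j r_j\le k=o(q)$. Put $D=\sum_j(h-j)r_j=h(r+h)-k$, which is non-negative. For given $r$, the sum of $\prod_j(4\pi qj)^{-r_j/2}$ over the staircases is at most $(4\pi qh)^{-r/2}p_h(D)$, with equality if $r\ge D$.

The least possible value is $r=m-h$, for which $D=hm-k<h$. For this value $p_h(D)>0$, and $r\ge D$ when $q$ is large. Since $p_h(D)$ grows at most exponentially in $D$, all larger values of $r$ together give a relative contribution $O(q^{-1/2})$. This proves (1.7). The dominant staircases have width $2h-1+r=m+h-1$. •

We end with some numbers for the sign model, $q=2$. They are uncertified approximations and play no part in the proofs. One finds $A\approx0.7876$, $B\approx1.903$ and $\gamma_1\approx-0.169$. Hence $B^{(0)}\approx1.765$, slightly above the fitted value $1.760$ of [4]. The exact value of $c_{16}$ in [2] is about $0.97$ times the two-term form of (1.5). The value $d_{457}\approx3.368\times10^{535}$ in [4] is about $0.99$ times the two-term form of (1.6).
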